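\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\CW}{\operatorname{CW}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\LAP}{\CM^{\mathrm{LAP}}_\lambda}
\newcommand{\EXP}{\CM^{\mathrm{EXP}}_\lambda}
\newcommand{\RR}{\CM^{\mathrm{RR}}_\lambda}
\newcommand{\TM}{\mathrm{TM}_{\epsilon,\eta}}

\title{The Exact Privacy Budget of Condorcet Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liu, Xia, Cao, and Wang introduced three private versions of the Condorcet method, $\LAP$, $\EXP$, and $\RR$, and gave upper and lower bounds on their privacy budgets. We determine all three budgets exactly, for every number $m$ of alternatives and every noise level $\lambda$. For $\LAP$, this corrects the published upper bound. The budgets grow linearly in $m$, and we show that the axioms motivating these rules do not require such growth. For every $\alpha<\e^\epsilon$, we construct an $\epsilon$-differentially private rule that satisfies the $\alpha$-probabilistic Condorcet criterion, probabilistic Pareto efficiency, absolute monotonicity, and strong lexi-participation. This range is optimal: for $m\ge4$, the value $\alpha=\e^\epsilon$ is incompatible with lexi-participation. Finally, for $\epsilon\le1$ and small failure probability, we prove that the margin our rule needs to elect the Condorcet winner is optimal up to an absolute constant.
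\end{abstract}

\section{Introduction}

Announcing the winner of an election can reveal how an individual voted. \emph{Differential privacy (DP)}~\cite{dmns} limits this leakage by a parameter $\epsilon$, the \emph{privacy budget}. A private rule cannot always elect the \emph{Condorcet winner}, the alternative that wins all of its pairwise majority contests. It can, however, make that alternative at least $\alpha$ times as likely as any other, a property called \emph{$\alpha$-p-Condorcet}.

Li et al.~\cite{li23} proposed to perturb the pairwise contests independently, and to repeat until a Condorcet winner appears. Laplace noise, the exponential mechanism, and randomized response give the rules $\LAP$, $\EXP$, and $\RR$. Their main theorem places the budgets between $(m-1)\lambda$ and $2(m-1)\lambda$, with an additional term in the lower bound for the first two rules. They also studied monotonicity, efficiency, and participation, and showed that $\alpha\le\e^\epsilon$ for every $\epsilon$-DP rule. Their own rules reach at most $\alpha=\e^{\epsilon/(m-1)}$. This leaves the following question.
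\begin{center}
\emph{What privacy budget do these rules spend, and what budget do their axioms require?}
\end{center}

\paragraph{Our contributions.}
First, we replace the bounds of \cite[Theorem~1]{li23} by exact values for all $m\ge2$ and $\lambda>0$ (Theorem~\ref{thm:exact} and Table~\ref{tab}). The budget of $\RR$ is within $\ln m$ of the earlier lower bound. For $m\ge5$, that of $\EXP$ is exactly $\lambda$ below the earlier upper bound. The budget of $\LAP$ exceeds the stated upper bound for every $m\ge3$. The last two results follow from one formula that covers a general class of noise distributions (Lemma~\ref{lem:general}).

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Rule & Upper bound stated in \cite{li23} & Exact budget for $m\ge5$\\
\midrule
$\RR$ & $2(m-1)\lambda$ & $(m-1)\lambda+\xi_m(\lambda)$, with $0\le\xi_m(\lambda)<\ln m$\\
$\EXP$ & $2(m-1)\lambda$ & $(2m-3)\lambda$\\
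$\LAP$ & $2(m-1)\lambda$ & $(4m-8)\lambda+2\ln(2\e^\lambda-1)$\\
\bottomrule
\end{tabular}
\caption{Privacy budgets. Theorem~\ref{thm:exact} gives $\xi_m$ in closed form and also covers $m\le4$.}
\label{tab}
\end{table}

Second, we remove the factor $m-1$ from the tradeoff between $\epsilon$ and $\ln\alpha$. No choice of independent pairwise noise can do this (Proposition~\ref{prop:indep}). For $0<\eta\le\epsilon/2$, we define a different rule, the \emph{tapered maximin method} $\TM$. It satisfies $\epsilon$-DP and $\e^{\epsilon-\eta}$-p-Condorcet, together with p-Pareto, absolute monotonicity, and strong lexi-participation (Theorems~\ref{thm:dp} and~\ref{thm:axioms}). It elects the Condorcet winner with probability at least $1-\delta$ once all of that alternative's majority margins reach $2+\frac1\eta\ln m+\frac2\epsilon\ln\frac1\delta$ (Theorem~\ref{thm:acc}).

Third, we prove matching limits for arbitrary voting rules. For $m\ge4$, the properties $\epsilon$-DP, $\alpha$-p-Condorcet, and lexi-participation are compatible if and only if $\alpha<\e^\epsilon$ (Theorem~\ref{thm:iff}). For $m\ge3$, $\epsilon\le1$, and $\delta\le1/(4m)$, the margin above is necessary up to an absolute constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).

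\paragraph{Related work and discussions.}
The closest work after \cite{li23} is by the same authors~\cite{tradeoff}. They attain $\alpha=\e^\epsilon$ by applying randomized response to the Condorcet winner, and study tradeoffs with efficiency and the Condorcet loser criterion. Participation is not among their axioms, and their rule elects the Condorcet winner with probability $\e^\epsilon/(\e^\epsilon+m-1)$ however large its margin is. Hillebrand et al.~\cite{decisive} show that a margin of victory of order $\ln(m/\delta)/\epsilon$ is necessary and sufficient for privately publishing the winner of several rules, including Condorcet and maximin. Our bounds show how the required margin grows when $\alpha$-p-Condorcet and participation are also imposed.

Our rule builds on the exponential mechanism~\cite{mt} and on the randomized response rule of \cite{tradeoff}. We use maximin scores because maximin never harms a new voter's favorite alternative (see~\cite{perez}). Private mechanisms whose probabilities follow a two-regime recurrence appear, for binary outputs, in the work of D'Oliveira et al.~\cite{dms}. The last step of Theorem~\ref{thm:iff} is Moulin's no-show argument~\cite{moulin}, which was extended to set-valued rules by Jimeno et al.~\cite{jimeno} and sharpened by Brandt et al.~\cite{bgp}. The new part is the reduction from private rules, which are never Condorcet-consistent, to that argument.

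\section{Preliminaries}

Let $A$ be a set of $m\ge2$ alternatives. A \emph{vote} is a linear order on $A$, and a \emph{profile} $P=(\succ_1,\dots,\succ_n)$ is a finite sequence of votes. We write $P_{-j}$ for $P$ without vote $j$, and $P+Q$ for concatenation. A \emph{voting rule} $r$ assigns a distribution on $A$ to each profile of each size $n\ge1$, and we put $p_a(P)=\mathbb P[r(P)=a]$. When two profiles $P,P'$ are compared, unprimed quantities refer to $P$ and primed ones to $P'$.

The \emph{majority margin} $w_P[a,b]$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. The \emph{maximin score} of $a$ is $s_a=\min_{b\ne a}w_P[a,b]$. If $s_a>0$, then $a$ is the Condorcet winner $\CW(P)$, and $s_a$ is the \emph{Condorcet margin} of $P$. All margins have the parity of $n$. Conversely, every skew-symmetric integer matrix whose off-diagonal entries have a common parity is the margin matrix of a profile~\cite{mcgarvey,debord}.

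Two profiles of the same size are \emph{neighbors} if they differ in one vote. Their margins then differ by at most $2$. Adding a vote and its reverse changes no margin, and we may then replace one of the two by the other. Hence, for any matrix $w$ as above and any order $\succ$, there are neighbors $P,P'$ with
\begin{equation}\label{eq:realize}
w_P=w,\qquad w_{P'}[a,b]=w[a,b]+2\quad\text{whenever }a\succ b.
\end{equation}

\paragraph{Axioms of voting.} We use the following axioms from \cite{li23}.
\begin{itemize}
\item \emph{$\alpha$-p-Condorcet}: if $a=\CW(P)$, then $p_a(P)\ge\alpha\,p_b(P)$ for all $b\ne a$. The case $\alpha=1$ is \emph{p-Condorcet}.
\item \emph{p-Pareto}: if every voter prefers $a$ to $b$, then $p_a(P)\ge p_b(P)$.
\item \emph{Absolute monotonicity}: raising $a$ in one vote, with the order of the other alternatives fixed, does not decrease $p_a$.
\item \emph{$\alpha$-SD-strategyproofness}: if $P'$ arises from $P$ by changing $\succ_j$, then $\sum_{b\succ_ja}p_b(P)\ge\alpha\sum_{b\succ_ja}p_b(P')$ for all $a$.
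\item \emph{Lexi-participation}: with the alternatives listed from best to worst in $\succ_j$, the vector $p(P)$ is lexicographically at least $p(P_{-j})$. The \emph{strong} version requires it to be strictly larger.
\end{itemize}
In particular, under lexi-participation, adding a vote never decreases the probability of its top alternative.

\begin{definition}[Differential privacy]
A rule is \emph{$\epsilon$-DP} if $p_a(P)\le\e^\epsilon p_a(P')$ for all $a\in A$ and all neighbors $P,P'$. Its \emph{exact budget} is the least such $\epsilon$.
\end{definition}

Summing gives the same inequality for sets of alternatives. Having exact budget $\epsilon$ is called $\epsilon$-eDP in \cite{li23}. We measure accuracy by a variant of the decisive margin of \cite{decisive}.

\begin{definition}[Accuracy]
For $k\ge1$ and $0<\delta<1$, a rule is \emph{$(k,\delta)$-accurate} if $p_{\CW(P)}(P)\ge1-\delta$ for every profile $P$ with Condorcet margin at least $k$.
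\end{definition}

\section{Exact Privacy of the Condorcet Methods}

In this section, we compute the exact budgets of the three rules of \cite{li23}. Let $G\colon\mathbb Z\to(0,1)$ be nondecreasing, with $G(z)+G(-z)=1$. The rule $\CM^G$ lets $a$ beat $b$ with probability $x_{ab}=G(w_P[a,b])$, independently over unordered pairs. It repeats this until some alternative beats all others, and elects that alternative. Thus
\[
p_a=\frac{W_a}{\sum_bW_b},\qquad\text{where }W_a=\prod_{b\ne a}x_{ab}.
\]
The three mechanisms in \cite[Definition~3]{li23} have $G(0)=1/2$ and, for $z>0$,
\[
G^{\rm LAP}(-z)=\frac{\e^{-\lambda z}}2,\qquad
G^{\rm EXP}(-z)=\frac1{1+\e^{\lambda z/2}},\qquad
G^{\rm RR}(-z)=\frac1{1+\e^\lambda}.
\]
We follow that definition throughout. (The closed form for $\RR$ in \cite[Lemma~1]{li23} agrees with it when no contest is tied.)

Let $O(z)=G(z)/G(-z)$, and define
\[
K=\sup_z\frac{G(z+2)}{G(z)},\qquad R=\sup_z\frac{O(z+2)}{O(z)}.
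\]
Then $K\le R\le K^2$. Between neighbors, each $x_{ab}$ changes by a factor of at most $K$, and each $x_{ab}/x_{ba}$ by a factor of at most $R$. The case $m=4$ needs one more estimate.

\begin{lemma}\label{lem:triangle}
Suppose $1<K<\infty$. For distinct $b,c,d$, let $Y=x_{bc}x_{bd}+x_{cb}x_{cd}+x_{db}x_{dc}$. Then $Y'\le KY$ for any neighbors $P,P'$.
\end{lemma}

\begin{proof}
Take independent bits with means $y_1=x_{bc}$, $y_2=x_{cd}$, and $y_3=x_{db}$. Then $Y$ is the probability that they are not all equal. In that event, exactly two of the three pairs disagree. Hence
\[
Y=\tfrac12\sum_{i<j}D(y_i,y_j),\qquad\text{where }D(y,v)=y(1-v)+v(1-y).
\]
Both $y_i'/y_i$ and $(1-y_i')/(1-y_i)$ lie in $[1/K,K]$. So $(y_i,y_i')$ lies in the parallelogram with vertices $(0,0)$, $(1,1)$, $(\theta,1-\theta)$, and $(1-\theta,\theta)$, where $\theta=1/(1+K)$. This is the usual privacy region of one bit~\cite{kov}.

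The expression $KD(y,v)-D(y',v')$ is affine in $(y,y')$ and affine in $(v,v')$, so it suffices to check that it is nonnegative at pairs of vertices. If $(y,y')$ is $(0,0)$ or $(1,1)$, it equals $Kv-v'$ or $K(1-v)-(1-v')$, and both are nonnegative. The same holds with $y$ and $v$ exchanged. In the remaining cases $y'=1-y$ and $v'=1-v$, so $D(y',v')=D(y,v)$.
\end{proof}

Put $h(3)=1$, $h(4)=3$, and $h(m)=2m-4$ for $m\ge5$.

\begin{lemma}\label{lem:general}
Suppose $1<K<\infty$ and $G(z+2)/G(z)\to K$ as $z\to-\infty$. The exact budget of $\CM^G$ is $\ln K$ if $m=2$, and $\ln R+h(m)\ln K$ if $m\ge3$.
\end{lemma}

\begin{proof}
For $m=2$ we have $p_a=G(w_P[a,b])$, and the claim follows from \eqref{eq:realize}. Let $m\ge3$.

\emph{Upper bound.} Fix $a$ and neighbors $P,P'$. For $b\ne a$, set
\[
o_b=\frac{x_{ba}}{x_{ab}},\qquad u_b=\frac1{x_{ab}}=1+o_b,\qquad y_b=\prod_{c\ne a,b}x_{bc}.
\]
Then $1/p_a=1+F$, where
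\[
F=\sum_{b\ne a}o_b\,y_b\prod_{c\ne a,b}u_c .
\]
It suffices to prove $F'\le RK^{h(m)}F$. Each summand grows by a factor of at most $RK^{2m-4}$, which settles $m\ge5$.

For $m\in\{3,4\}$, choose $b\ne a$ with the smallest $o_b'$. We use the identity $o_cu_b=o_bu_c+(o_c-o_b)$. If $A=\{a,b,c\}$, it gives $F=o_bu_c+(o_c-o_b)x_{cb}$, and likewise for $F'$. Since $o_c'\ge o_b'$ and $u_c\ge1$,
\[
F'\le K\bigl[o_b'u_c+(o_c'-o_b')x_{cb}\bigr]
=K\bigl[o_b'(u_c-x_{cb})+o_c'x_{cb}\bigr]\le RKF.
\]
If $A=\{a,b,c,d\}$, let $Y=y_b+y_c+y_d$. The identity gives
\[
F=o_bu_cu_dY+(o_c-o_b)u_dy_c+(o_d-o_b)u_cy_d.
\]
In the same expression for $F'$, both differences are nonnegative. By Lemma~\ref{lem:triangle}, each of $u_cu_dY$, $u_dy_c$, and $u_cy_d$ grows by a factor of at most $K^3$. Therefore
\[
F'\le K^3\bigl[o_b'(u_cu_dY-u_dy_c-u_cy_d)+o_c'u_dy_c+o_d'u_cy_d\bigr]\le RK^3F,
\]
where the coefficient of $o_b'$ is nonnegative because $u_c,u_d\ge1$.

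\emph{Lower bound.} Fix $a\ne b$ and $z\in\mathbb Z$, and let $C=A\setminus\{a,b\}$. Let $I,J$ be positive integers with the parity of $z$. Set $w[b,a]=z$, and choose the other margins as follows.
\begin{itemize}
\item If $C=\{c\}$, set $w[b,c]=w[c,a]=J$.
\item If $C=\{c,d\}$, set $w[c,b]=w[d,b]=I$ and $w[a,c]=w[c,d]=w[d,a]=J$.
\item If $|C|\ge3$, set $w[c,b]=I$ and $w[c,a]=J$ for all $c\in C$. Put margin $J$ on the edges of a directed cycle through all of $C$, and arbitrary margins of the right parity on the remaining pairs.
\end{itemize}
Apply \eqref{eq:realize} with an order that ranks $b$ first and $a$ last. Since $p_b'\le1$,
\[
\frac{p_a}{p_a'}\ge p_b\cdot\frac{W_b'/W_a'}{W_b/W_a}
=p_b\cdot\frac{O(z+2)}{O(z)}\prod_{c\in C}\frac{G(w[b,c]+2)}{G(w[b,c])}\cdot\frac{G(w[a,c])}{G(w[a,c]-2)}.
\]
Let $J\to\infty$ with $I$ fixed. The hypothesis implies $G(-J)\to0$. Every alternative other than $b$ loses some contest by $J$, while $W_b$ stays bounded away from zero. Hence $p_b\to1$. Now let $I\to\infty$. Each factor in the product that belongs to a margin $-I$ or $-J$ tends to $K$. There are exactly $h(m)$ such factors, and the others are at least $1$. Taking the supremum over $z$ gives $RK^{h(m)}$.
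\end{proof}

We can now determine the three budgets.

\begin{theorem}\label{thm:exact}
Let $\lambda>0$. For $m\ge3$, the exact budgets of $\EXP$ and $\LAP$ are
\[
\epsilon^{\rm EXP}=(h(m)+1)\lambda,\qquad
\epsilon^{\rm LAP}=2h(m)\lambda+2\ln(2\e^\lambda-1).
\]
For $m=2$, they are $\lambda$ and $2\lambda$. For every $m\ge2$, the exact budget of $\RR$ is $(m-1)\lambda+\xi_m(\lambda)$, where $t=\e^\lambda$ and
\[
\xi_m(\lambda)=\ln\frac{1+t+\dots+t^{m-1}}{t^{m-1}+H},\qquad
H=\frac{m-1}2\left(t^{\lfloor(m-2)/2\rfloor}+t^{\lceil(m-2)/2\rceil}\right).
\]
\end{theorem}

\begin{proof}
For EXP, we have $O(z)=\e^{\lambda z/2}$, so $K\le R=\e^\lambda$. Also $G(z+2)/G(z)\to\e^\lambda$ as $z\to-\infty$. Thus Lemma~\ref{lem:general} applies with $K=R=\e^\lambda$.

For LAP, regard $G$ as a function on $\mathbb R$. The derivative of $\ln G$ equals $\lambda$ for $z\le0$ and is at most $\lambda$ for $z>0$. So Lemma~\ref{lem:general} applies with $K=\e^{2\lambda}$. The derivative of $\ln O$ is $2\lambda/(2-\e^{-\lambda|z|})$, which decreases in $|z|$. Its integral over an interval of length $2$ is therefore largest on $[-1,1]$, and $R=O(1)/O(-1)=(2\e^\lambda-1)^2$.

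For RR, we find the range of $p_a$ over all profiles, and then show that its endpoints occur at neighbors. Break the ties in the majority graph by independent fair coins to obtain a tournament $T$, with out-degrees $\deg_T$. Since $G(0)$ is the mean of $G(1)$ and $G(-1)$, we have $W_b=(1+t)^{1-m}\,\mathbb E[t^{\deg_Tb}]$. Hence $p_a$ lies between the minimum and the maximum, over all tournaments, of
\[
\rho(T)=\frac{t^{\deg_Ta}}{\sum_bt^{\deg_Tb}}.
\]

Each set of $i+1$ alternatives has at most one member that beats all its other members. So
\[
\sum_bt^{\deg_Tb}=\sum_{i=0}^{m-1}(t-1)^i\sum_b\binom{\deg_Tb}i
\le\sum_{i=0}^{m-1}(t-1)^i\binom m{i+1}=1+t+\dots+t^{m-1}.
\]
Thus $\min\rho=1/(1+t+\dots+t^{m-1})$, attained by a transitive tournament with $a$ last.

Reversing an edge in favor of $a$ increases $\rho$, so $a$ beats all others in a maximizer. The other $m-1$ out-degrees then have mean $(m-2)/2$. By convexity, $\sum_{b\ne a}t^{\deg_Tb}\ge H$, with equality when these out-degrees differ by at most one. A regular or near-regular tournament on $A\setminus\{a\}$ achieves this. Thus $\max\rho=t^{m-1}/(t^{m-1}+H)$.

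Finally, let $w$ have entries $\pm1$ according to a maximizer, and apply \eqref{eq:realize} with an order that ranks $a$ last. The majority graph of $P'$ is that order, which is a minimizer. So the exact budget is $\ln(\max\rho/\min\rho)$, as claimed.
\end{proof}

\begin{remark}
For $m\ge3$, we have $\epsilon^{\rm LAP}>2(m-1)\lambda$, contrary to the upper bound in \cite[Theorem~1]{li23}. The proof there takes $K=\e^\lambda$ for Laplace noise, whereas $K=\e^{2\lambda}$. Two voters already give a counterexample. For the votes $b\succ c\succ a$ and $a\succ b\succ c$, we have $p_a=1/3$. Replacing the second vote by a copy of the first gives $p_a'=x^2/(1-x+x^2)$, where $x=\e^{-2\lambda}/2$. Then $p_a/p_a'=\frac43(1-x+x^2)\,\e^{4\lambda}>\e^{4\lambda}$.
\end{remark}

The factor $m-1$ cannot be avoided by choosing another $G$.

\begin{proposition}\label{prop:indep}
If $\CM^G$ satisfies $\epsilon$-DP and $\alpha$-p-Condorcet, then $\alpha\le\e^{\epsilon/(m-1)}$.
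\end{proposition}

\begin{proof}
For the single vote $a_1\succ\dots\succ a_m$, we have $p_{a_i}/p_{a_{i+1}}=O(1)$, so $\alpha\le O(1)$. Reversing the vote exchanges the probabilities of $a_1$ and $a_m$. Hence $\e^\epsilon\ge (G(1)/G(-1))^{m-1}\ge\alpha^{m-1}$.
\end{proof}

\section{An Optimal Axioms-Privacy Tradeoff}

In this section, we construct a rule whose level $\alpha$ is arbitrarily close to $\e^\epsilon$ for every $m$. The maximin winners share a bonus, and the weight of any other alternative falls with its distance from the best score. The weight falls slowly at first, which leaves most of the budget for the bonus, and faster once it is small.

Fix $0<\eta\le\epsilon/2$, and let $\tau=\e^{\epsilon-2\eta}\ge1$ and $\kappa=\tau/(m-1)$. Define $f(j)=\e^{-\eta j}$ for $j=0,1,2$, and
\begin{equation}\label{eq:rec}
f(j+1)=\max\left\{\e^{-\eta}\bigl(f(j)+\kappa\bigr)-\kappa,\ \e^{-\epsilon/2}f(j)\right\}\qquad\text{for }j\ge2.
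\end{equation}
Put $g=f+\kappa$. Both $f$ and $g$ are positive and strictly decreasing, and for all $j\ge0$,
\begin{equation}\label{eq:rates}
\e^\eta\le\frac{f(j)}{f(j+1)}\le\e^{\epsilon/2},\qquad\frac{g(j)}{g(j+1)}\le\e^\eta.
\end{equation}

\begin{definition}[Tapered maximin method]
Given a profile, let $\ell_a=(\max_bs_b-s_a)/2$, which is a nonnegative integer, and let $M=\{a:\ell_a=0\}$. The rule $\TM$ elects $a$ with probability $V_a/Z$, where
\[
V_a=f(\ell_a)+(\tau-1)\frac{\mathbf 1[a\in M]}{|M|},\qquad Z=\sum_bV_b=\tau-1+\sum_bf(\ell_b).
\]
\end{definition}

The rule is anonymous and neutral, and its distribution can be computed with $O(nm^2)$ arithmetic operations. The next lemma shows that the faster decay of small weights does not make $Z$ more sensitive. For two profiles $P,P'$, possibly of different sizes, write $\Delta_b=\ell_b'-\ell_b$.

\begin{lemma}\label{lem:Z}
Let $i\ge0$ be an integer with $\Delta_b\ge-i$ for all $b$. Then $Z'\le\e^{\eta i}Z$. The inequality is strict if $g(\ell_a')<\e^{\eta i}g(\ell_a)$ for some $a\notin M$.
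\end{lemma}

\begin{proof}
Since $(m-1)\kappa=\tau$, every profile satisfies $Z=\sum_bg(\ell_b)-g(0)$. Choose $a^*\in M$. By $g(\ell'_{a^*})\le g(0)$ and \eqref{eq:rates},
\[
Z'\le\sum_{b\ne a^*}g(\ell_b')\le\e^{\eta i}\sum_{b\ne a^*}g(\ell_b)=\e^{\eta i}Z.
\]
The second inequality holds term by term, which gives the strict version.
\end{proof}

\begin{theorem}\label{thm:dp}
For all $m\ge2$ and $0<\eta\le\epsilon/2$, $\TM$ satisfies $\epsilon$-DP.
\end{theorem}

\begin{proof}
Let $P,P'$ be neighbors. Each maximin score changes by at most $2$, so $|\Delta_b-\Delta_c|\le2$ for all $b,c$. Since $\Delta_b\ge0$ on $M$ and $\Delta_b\le0$ on $M'$, we also have $|\Delta_b|\le2$ for all $b$. We bound $p_a/p_a'=(V_a/V_a')(Z'/Z)$.

If $\Delta_a<0$, then $a\notin M$ and $V_a=f(\ell_a)\le V_a'$. Lemma~\ref{lem:Z} gives $Z'/Z\le\e^{2\eta}\le\e^\epsilon$.

Otherwise $\Delta_a=j\in\{0,1,2\}$, and Lemma~\ref{lem:Z} gives $Z'/Z\le\e^{\eta(2-j)}$. If $a\in M$, then $V_a/V_a'\le\tau/f(j)=\tau\e^{\eta j}$, so $p_a/p_a'\le\tau\e^{2\eta}=\e^\epsilon$. If $a\notin M$, then $V_a/V_a'\le\e^{\epsilon j/2}$ by \eqref{eq:rates}, so $p_a/p_a'\le\e^{\epsilon j/2+\eta(2-j)}\le\e^\epsilon$.
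\end{proof}

Monotonicity and participation both follow from one comparison.

\begin{lemma}\label{lem:mono}
Suppose $s_a'-s_a\ge s_b'-s_b$ for all $b$. Then $p_a'\ge p_a$ under $\TM$. If the hypothesis is strict for some $b$, then $p_a'>p_a$.
\end{lemma}

\begin{proof}
The hypothesis says that $\Delta_b\ge\Delta_a$ for all $b$. Taking $b\in M'$ shows that $\Delta_a\le0$.

Suppose $\Delta_a=0$. Then $M'\subseteq M$, and $a\in M'$ if and only if $a\in M$. Hence $V_a'\ge V_a$. Also $Z'\le Z$, strictly if some $\Delta_b>0$.

Suppose $\Delta_a=-i<0$. Then $a\notin M$, and
\[
V_a'\ge f(\ell_a')\ge\e^{\eta i}f(\ell_a)=\e^{\eta i}V_a,\qquad Z'\le\e^{\eta i}Z.
\]
If $f(\ell_a')>\e^{\eta i}f(\ell_a)$, the bound on $V_a'$ is strict. Otherwise $g(\ell_a')=\e^{\eta i}f(\ell_a)+\kappa<\e^{\eta i}g(\ell_a)$, and the bound on $Z'$ is strict by Lemma~\ref{lem:Z}. In both cases $p_a'>p_a$.
\end{proof}

\begin{theorem}\label{thm:axioms}
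$\TM$ satisfies $\e^{\epsilon-\eta}$-p-Condorcet, p-Pareto, absolute monotonicity, $\e^{-\epsilon}$-SD-strategyproofness, and strong lexi-participation.
\end{theorem}

\begin{proof}
Suppose $a$ is the Condorcet winner, with margin $k\ge1$. For $b\ne a$, we have $s_b\le w_P[b,a]\le-k$, so $\ell_b\ge k$. Thus
\begin{equation}\label{eq:cw}
V_a=\tau,\qquad V_b\le f(k)\quad\text{for }b\ne a.
\end{equation}
It follows that $p_a/p_b\ge\tau/f(1)=\e^{\epsilon-\eta}$.

If all $n$ voters prefer $a$ to $b$, then $s_b=-n\le s_a$, so $V_a\ge V_b$. This is p-Pareto.

Raising $a$ in one vote cannot decrease $s_a$ or increase any other score. So Lemma~\ref{lem:mono} gives absolute monotonicity. Approximate SD-strategyproofness is the DP inequality for the set $\{b:b\succ_ja\}$, as observed in \cite[Proposition~7]{li23}.

Finally, add a vote with $a$ first and $b$ last. Then $s_a$ increases by $1$, no score increases by more than $1$, and $s_b$ decreases by $1$. By Lemma~\ref{lem:mono}, $p_a$ strictly increases, which proves strong lexi-participation.
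\end{proof}

For example, $\RR$ spends a budget of at least $(m-1)\lambda$ to satisfy $\e^\lambda$-p-Condorcet. The tapered maximin method does so with budget $\lambda+\eta$, for any $0<\eta\le\lambda$. A smaller $\eta$ costs accuracy, as the next theorem quantifies.

\begin{theorem}\label{thm:acc}
For every $0<\delta<1$, $\TM$ is $\left(2+\frac1\eta\ln m+\frac2\epsilon\ln\frac1\delta,\ \delta\right)$-accurate.
\end{theorem}

\begin{proof}
By \eqref{eq:cw}, a Condorcet winner with margin $k$ loses with probability at most
\[
\frac{(m-1)f(k)}{\tau+(m-1)f(k)}=\frac{f(k)}{g(k)}.
\]
Consider the decreasing function
\[
\Phi(j)=\frac1\eta\ln\frac{g(j)}\kappa+\frac2\epsilon\ln\frac{f(j)}{g(j)}
=\left(\frac1\eta-\frac2\epsilon\right)\ln g(j)+\frac2\epsilon\ln f(j)-\frac{\ln\kappa}\eta.
\]
Since $g(0)/\kappa=1+(m-1)/\tau\le m$, we have $\Phi(2)\le\Phi(0)\le(\ln m)/\eta$.

For $j\ge2$, we claim that $\Phi(j+1)\le\Phi(j)-1$. If the first term attains the maximum in \eqref{eq:rec}, then $\ln g$ drops by $\eta$ and $f/g$ decreases, so the first formula for $\Phi$ gives the claim. Otherwise $\ln f$ drops by $\epsilon/2$, and the second formula gives it because $1/\eta\ge2/\epsilon$. As $g>\kappa$, for $k\ge2$ we obtain
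\[
\frac2\epsilon\ln\frac{f(k)}{g(k)}\le\Phi(k)\le\frac{\ln m}\eta-(k-2).
\]
The right side is at most $\frac2\epsilon\ln\delta$ once $k$ reaches the stated value.
\end{proof}

\section{Differential Privacy and Participation}

In this section, we show that the loss $\eta$ cannot be removed and that its effect on accuracy is unavoidable. The results apply to all rules, with no assumption of anonymity or neutrality.

Fix $\epsilon>0$, and from now on let $t=\e^\epsilon$ and $q=1/(t+m-1)$. Write $\pi(P)=p_{\CW(P)}(P)$. Let $B_N$ be a fixed profile with $N$ copies of every vote, so that all its margins are zero. A \emph{switch} is a pair of neighbors that both have Condorcet winners, and whose winners differ. Part (i) of the next lemma is the inequality behind \cite[Proposition~6]{li23}. We will apply it along long sequences of switches.

\begin{lemma}\label{lem:switch}
Suppose a rule satisfies $\epsilon$-DP and $\e^{\epsilon-\eta}$-p-Condorcet, where $\eta\ge0$.
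\begin{itemize}
\item[(i)] If $P,P'$ is a switch, then $\e^{-\eta}\le\pi(P')/\pi(P)\le\e^\eta$.
\item[(ii)] If $P$ has a Condorcet winner, contains every vote, and has all margins equal to $\pm1$, then $\pi(P)\le\e^\eta tq$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $b=\CW(P')$. Then $\pi(P)\ge\e^{\epsilon-\eta}p_b(P)\ge\e^{-\eta}\pi(P')$, and the other inequality is symmetric.

For (ii), let $b\ne\CW(P)$. Moving $b$ from last to first in one vote gives a switch $P,P'$ with $\CW(P')=b$. So $p_b(P)\ge\e^{-\epsilon}\pi(P')\ge\e^{-\epsilon-\eta}\pi(P)$. Summing over $b$ gives $\pi(P)\le1/(1+(m-1)\e^{-\epsilon-\eta})\le\e^\eta tq$.
\end{proof}

When $\eta=0$, participation forces a lower bound on every winning probability, even in profiles with no Condorcet winner.

\begin{lemma}\label{lem:floor}
Let $m\ge3$, and suppose a rule satisfies $\epsilon$-DP, $\e^\epsilon$-p-Condorcet, and lexi-participation. If $Q$ has $n$ votes and $N\ge2mn+2$, then $p_x(B_N+Q)\ge q$ for all $x\in A$.
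\end{lemma}

\begin{proof}
Fix $x$, and fix an order $\sigma$ on $A\setminus\{x\}$ whose top two alternatives are $a,b$. We delete $n+1$ votes from $B_N$. For each vote of $Q$, delete one copy of that vote with $x$ moved to the top. Also delete one vote consisting of $x$ followed by the reverse of $\sigma$. Let $P_1$ be what remains of $B_N+Q$.

Every deleted vote has $x$ first, so $p_x(B_N+Q)\ge p_x(P_1)$. On $A\setminus\{x\}$, the margins of $P_1$ are those of the single vote $\sigma$. For $y\ne x$, the margin $w_{P_1}[y,x]=w_Q[y,x]+n+1$ is an odd integer between $1$ and $2n+1$.

We now reduce all margins $w[y,x]$ to $1$ by switches. Throughout, $w[a,b]=\pm1$, and both $a$ and $b$ beat all other alternatives. Let $u\in\{a,b\}$ be the current Condorcet winner, and let $v$ be the other one. Given $y$ with $w[y,x]\ge3$, change the beginning of one vote as follows.
\begin{itemize}
\item If $y\notin\{u,v\}$, change $u\succ v\succ y\succ x$ to $v\succ u\succ x\succ y$.
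\item If $y=u$, change $u\succ v\succ x$ to $v\succ x\succ u$.
\item If $y=v$, change $u\succ v$ to $v\succ u$. Now $y$ is the Condorcet winner, so apply the previous case.
\end{itemize}
Each change reverses the sign of $w[a,b]$ and is a switch. After at most two changes, $w[y,x]$ has dropped by $2$, and no other margin except $w[a,b]$ has moved. In total we delete or change at most $n+1+2(m-1)n<N$ votes, so a copy of every vote is always available.

The final profile $P_2$ has all margins $\pm1$. Lemma~\ref{lem:switch} with $\eta=0$ gives $\pi(P_1)=\pi(P_2)\le tq$. By $\e^\epsilon$-p-Condorcet, every alternative other than $\CW(P_1)$ has probability at most $q$ in $P_1$. Since $tq+(m-1)q=1$, all these bounds are equalities. In particular, $p_x(P_1)=q$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $\epsilon,\alpha>0$ and $m\ge4$. There is a rule satisfying $\epsilon$-DP, $\alpha$-p-Condorcet, and lexi-participation if and only if $\alpha<\e^\epsilon$. With strong lexi-participation, the same equivalence holds for all $m\ge3$.
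\end{theorem}

\begin{proof}
If $\alpha<\e^\epsilon$, use $\TM$ with $\eta=\min\{\epsilon/2,\ \epsilon-\ln\alpha\}$.

Conversely, suppose $m\ge3$ and a rule satisfies $\epsilon$-DP, $\e^\epsilon$-p-Condorcet, and lexi-participation. Let $N=50m+2$. For profiles $Q$ with at most $25$ votes, define
\[
L_x(Q)=\frac{p_x(B_N+Q)-q}{(t-1)q}.
\]
By Lemma~\ref{lem:floor} and $1-mq=(t-1)q$, the vector $L(Q)$ is a probability distribution. Clearly $L$ inherits lexi-participation. If $y=\CW(Q)$, then $p_y(B_N+Q)\ge tq$ by Lemma~\ref{lem:floor} and $\e^\epsilon$-p-Condorcet, so $L_y(Q)=1$.

In particular, $L$ takes the same value on one vote and on two copies of that vote. So strong lexi-participation fails.

For $m\ge4$, we apply Moulin's argument~\cite{moulin} to $L$. Call $(x,y,k)$ a \emph{witness} for $Q$ if adding $k$ votes that begin with $x\succ y$ makes $y$ the Condorcet winner, with at most $25$ votes in total. Adding these votes cannot decrease $L_x$, so a witness implies $L_x(Q)=0$. Let $Q$ be the following profile, with any further alternatives ranked last.
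\[
\begin{array}{ll}
3\text{ voters: }a\succ d\succ c\succ b,\qquad&3\text{ voters: }a\succ d\succ b\succ c,\\
5\text{ voters: }d\succ b\succ c\succ a,&4\text{ voters: }b\succ c\succ a\succ d.
\end{array}
\]
Let $Q'$ consist of $Q$ and four copies of a vote $c\succ a\succ b\succ d\succ\cdots$. The margins are
\[
\begin{array}{c|cccccc}
&w[a,d]&w[b,a]&w[c,a]&w[d,b]&w[d,c]&w[b,c]\\\hline
Q&5&3&3&7&7&9\\
Q'&9&-1&7&3&3&5
\end{array}
\]
The profile $Q$ has witnesses $(d,a,4)$, $(b,d,6)$, $(c,d,6)$, and $(x,a,4)$ for every further alternative $x$. Hence $L_a(Q)=1$. The profile $Q'$ has witnesses $(c,b,4)$ and $(a,c,6)$, so $L_c(Q')=L_a(Q')=0$. Thus $L(Q')$ is lexicographically smaller than $L(Q)$ in the order of the four added voters. Adding them one at a time contradicts lexi-participation.
\end{proof}

For $\eta>0$, the winning probability of the Condorcet winner can grow along a sequence of switches, but only slowly. This gives a lower bound on the margin needed for accuracy.

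\begin{theorem}\label{thm:lower}
Let $m\ge3$, $\eta>0$, and $0<\delta<q/2$. If a $(k,\delta)$-accurate rule satisfies $\epsilon$-DP, $\e^{\epsilon-\eta}$-p-Condorcet, and lexi-participation, then
\[
k\ge\frac1\eta\ln\left(1+\frac{m-2}{2\e^\epsilon+2}\right)+\frac2\epsilon\ln\frac1{2(\e^\epsilon+m-1)\delta}-4.
\]
\end{theorem}

\begin{proof}
Define
\[
X_1=\frac1\eta\ln\frac{2t+m}{2t+2},\qquad X_2=\frac1\epsilon\ln\frac q{2\delta},\qquad
j=\max\{\lfloor X_1\rfloor-2,0\},\qquad i=\lceil X_2\rceil-1\ge0.
\]
Let $N=i+j+1$. Call $1-\pi(P)$ the \emph{error} at $P$. We first construct a profile that has Condorcet margin at least $j+1$, error at least $q/2$, and at least $i$ copies of every vote.

Suppose $X_1<2$, so $j=0$. Append one vote to $B_N$ in two ways, with different top alternatives. This gives a switch $P,P'$, and DP implies $1-\pi(P)\ge\pi(P')/t$. So one of the two profiles has error at least $1/(1+t)\ge q/2$, as required.

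Suppose $X_1\ge2$. Start from $B_N$ with one more vote $a\succ b\succ\cdots$, and repeat the following step $j$ times. Let $u\in\{a,b\}$ be the current Condorcet winner and $v$ the other one. Take a vote ending in $u\succ v$, and move these two alternatives to the top in the order $v\succ u$. Each step is a switch, and it raises the margins of $a$ and $b$ over all other alternatives by $2$.

In the resulting profile $P$, these margins equal $2j+1$, and Lemma~\ref{lem:switch} gives $\pi(P)\le\e^{\eta(j+1)}tq$. Since $j+2\le X_1$,
\[
p_a(P)+p_b(P)\le\left(1+\frac{\e^\eta}t\right)\pi(P)\le\e^{\eta(j+2)}(t+1)q\le\left(t+\frac m2\right)q=1-\frac{(m-2)q}2.
\]
So some $x\notin\{a,b\}$ has $p_x(P)\ge q/2$. Let $u=\CW(P)$, and add $j$ votes that begin with $x\succ u$. Now $u$ has Condorcet margin $j+1$. By lexi-participation, $x$ still has probability at least $q/2$. This completes the construction.

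Finally, move the Condorcet winner from last to first in $i$ votes. The Condorcet margin becomes at least $j+1+2i$. By DP and $i<X_2$, the error is at least $\e^{-\epsilon i}q/2>\delta$. Hence $k>j+1+2i\ge X_1+2X_2-4$.
\end{proof}

\begin{corollary}\label{cor}
Let $m\ge3$, $0<\epsilon\le1$, $0<\eta\le\epsilon/2$, and $0<\delta\le1/(4m)$. Among rules satisfying $\epsilon$-DP, $\e^{\epsilon-\eta}$-p-Condorcet, and lexi-participation, the least integer $k$ for which $(k,\delta)$-accuracy is possible is
\[
\Theta\left(\frac{\ln m}\eta+\frac{\ln(1/\delta)}\epsilon\right),
\]
with absolute implied constants. The rule $\TM$ attains this order.
\end{corollary}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:dp}--\ref{thm:acc}. Since $2(\e+m-1)<4m$, Theorem~\ref{thm:lower} gives $5k\ge k+4\ge c_0(\ln m)/\eta+\frac2\epsilon\ln\frac1{4m\delta}$ for an absolute constant $c_0>0$. Both terms are nonnegative, and $\ln(4m)/\epsilon\le2(\ln m)/\eta$. The lower bound follows.
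\end{proof}

Theorems~\ref{thm:acc} and~\ref{thm:lower} also show that the coefficient $2/\epsilon$ of $\ln(1/\delta)$ is exact as $\delta\to0$, for every $\epsilon>0$ and $m\ge3$.

\begin{remark}
The dependence on $\eta$ is caused by participation. Give weight $t^{\lceil k/2\rceil}$ to a Condorcet winner with margin $k$, and weight $1$ to every other alternative. For neighbors with the same Condorcet winner, one weight changes by a factor of at most $t$. For all other neighbors, any Condorcet margin is at most $2$, so all probabilities lie in $[q,tq]$. This rule is therefore $\epsilon$-DP. It also satisfies $\e^\epsilon$-p-Condorcet, and its error is at most $\delta$ once $k\ge\frac2\epsilon\ln\frac m\delta$.
\end{remark}

\section{Conclusion and Future Work}

We determined the exact privacy budgets of the three private Condorcet methods. We then showed that their monotonicity, efficiency, and participation axioms can be combined with any level $\alpha<\e^\epsilon$ of the probabilistic Condorcet criterion, that this range is best possible for $m\ge4$, and what approaching its endpoint costs in accuracy. The budgets in Theorem~\ref{thm:exact} are suprema over all electorates, as in \cite{li23}, and their values for a fixed number of voters remain open. Another question is which levels $\alpha$ are attainable when lexi-participation is strengthened to participation under stochastic dominance.

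\end{document}
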